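# A Short Convergence Proof for the Modified Continuous Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified continuous Newton method (MCNM) evolves an approximate root together with an approximate inverse of the derivative. We give a short proof of Airapetyan's theorem on its exponential convergence in Hilbert space, with the original constants. The theorem assumes bounds on the second derivative and the inverse derivative in a ball, sufficiently good initial data, and a sufficiently large gain. Our proof needs neither a separate a priori estimate of the approximate inverse nor auxiliary operator equations. It also allows a smaller ball and a derivative that is only Lipschitz. A short proof for the unmodified method (CNM), under a strict Kantorovich condition, is included.

AMS: 65J15, 58C15

KEY WORDS: Continuous Newton method, approximate inverse, length of a trajectory, exponential convergence.

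## 1 Introduction

Suppose that $\varphi$ is a differentiable map between Banach spaces and that $x_0$ approximates a root of

$$\varphi(x)=0. \tag{1.1}$$

The continuous Newton method of Gavurin [5] seeks the root as the limit of the trajectory

$$\dot x=-\varphi'(x)^{-1}\varphi(x),\qquad x(0)=x_0. \tag{1.2}$$

To avoid inverting $\varphi'$ along the trajectory, Airapetyan [2] (see also Airapetyan and Puzynin [3]) studied the following system in a Hilbert space:

$$\begin{cases}\dot x=-Y\varphi(x), & x(0)=x_0,\\ \dot Y=-\rho^2(A^*AY+YAA^*)+2\rho^2A^*, & Y(0)=Y_0,\end{cases}\qquad A=\varphi'(x). \tag{1.3}$$

Here $\rho>0$ is a gain and the operator $Y$ approximates $A^{-1}$. A related construction is due to Getz and Marsden [6]. The main result of [2] is the convergence theorem for (1.3), restated below as Theorem 3.1.

The proof in [2] bounds first $Y$ and then the defect $\Lambda=AY-I$. Each bound uses a device from the theory of Riccati equations: the unknown is written as $VU^{-1}$, where $U,V$ solve an auxiliary operator system, and an indefinite quadratic form is shown to be monotone. Ramm, Smirnova and Favini [9, Theorem 2.6] and Ramm [8, Sect. 6] use an operator Gronwall inequality, again starting with a bound on $Y$. They treat a different, one-sided equation for $Y$, and their constants involve $\sup\|\varphi'\|$, so their results do not contain Theorem 3.1.

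We dispense with the first bound. Only the defect is estimated, by the triangle inequality, and the size of $Y$ is read off from $Y=A^{-1}(I+\Lambda)$. The resulting bound on $Y$ is too crude to keep $x$ in the prescribed ball by integrating $\|Y\|\,\|\varphi(x)\|$. Instead we estimate the length of the image curve $\varphi(x(t))$. One scalar identity, (4.3), gives both this length and the exponential decay.

The ingredients have familiar sources. The residual and the defect, with their evolution equations, are taken from [2]. Estimating a norm over one short time step is the idea behind the logarithmic norm of Dahlquist and Lozinskii (see [10]). A bound $\|\Lambda\|\le q<1$ makes the flow an inexact Newton method in the sense of [4]. Bounding length by the decrease of a function is Łojasiewicz's argument, in the form with an angle condition used in [1]. To compare constants we lift a straight segment, as in the proof of Hadamard's inverse function theorem (see [7]). Our contribution is to combine these so that the Riccati lemmas become unnecessary, with no loss in the theorem.

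Sections 2 and 3 state the results for CNM and MCNM. Section 4 contains the proofs. The proof of the main theorem is Sect. 4.2, which is independent of the results on CNM.

## 2 The Continuous Newton Method

Throughout, $B(x_0,r)$ is an open ball, and "invertible" means having a bounded two-sided inverse. In this section $\varphi$ acts between Banach spaces. We assume $\varphi(x_0)\ne0$, since otherwise the trajectory is constant.

**Condition A.** *The operator $\varphi'(x_0)$ is invertible and, with*

$$\alpha_0=\|\varphi'(x_0)^{-1}\varphi(x_0)\|,\qquad \beta_0=\|\varphi'(x_0)^{-1}\|,$$

*the following hold for some $r\ge2\alpha_0$ and $k>0$:*

1. *in $B(x_0,r)$ the map $\varphi$ is $C^1$ and has a second Gâteaux derivative of norm at most $k$;*
2. *$\theta:=2k\alpha_0\beta_0<1$.*

**Theorem 2.1** *Under Condition A, problem (1.2) has a solution on $[0,\infty)$ with values in $B(x_0,r)$. Equation (1.1) has exactly one root $x^*$ in $B(x_0,2\alpha_0)$, and*

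$$\|x(t)-x^*\|\le\frac{\alpha_0}{1-\theta}\,e^{-t}. \tag{2.1}$$

**Remark 2.2** This is Theorem 2.2 of [2], with an explicit rate. It is proved there through nonlinear integral inequalities. We use only the classical identity $\varphi(x(t))=e^{-t}\varphi(x_0)$ and the standard estimates for Kantorovich's simplified Newton map (see [5, 7]).

## 3 The Method with Simultaneous Inversion (MCNM)

Now let $\varphi$ act in a real or complex Hilbert space $H$. Let $Y_0$ belong to the space $L(H)$ of bounded operators, and put $\eta=\|\varphi(x_0)\|$. For a function $f$ on $B(x_0,r)$, write $\|f\|_r$ for the supremum of its norm. We keep the name that the next hypothesis has in [2].

**Condition E.** *For some $r,\epsilon>0$:*

1. *in $B(x_0,r)$ the map $\varphi$ has a Fréchet derivative and a second Gâteaux derivative, with $\|\varphi''\|_r<\infty$;*
2. *$\varphi'(x)^*$ is invertible throughout this ball, with $\|\varphi'^{*-1}\|_r<\infty$;*
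3. *the initial data satisfy*

$$0<\frac{\max\{\|Y_0\|,\|\varphi'^{*-1}\|_r\}}{1-\max\{\|\varphi'(x_0)Y_0-I\|,\epsilon\}}\,\eta<r. \tag{3.1}$$

**Theorem 3.1** ([2, Theorem 3.1]) *Assume Condition E, and let*

$$\rho>\rho_0:=\max\{\|Y_0\|,\|\varphi'^{*-1}\|_r\}\,\|\varphi'^{*-1}\|_r\sqrt{\frac{\|\varphi''\|_r\|\varphi\|_r}{2\epsilon}}. \tag{3.2}$$

*Then:*

1. *problem (1.3) has a solution on $[0,\infty)$, and for all $t\ge0$*

$$x(t)\in B(x_0,r),\qquad \|\varphi'(x(t))Y(t)-I\|\le\max\{\|\varphi'(x_0)Y_0-I\|,\epsilon\};$$

2. *$x(t)$ tends to a root $x^*$ of (1.1), and $\|x(t)-x^*\|\le c_1e^{-c_2t}$ for some $c_1,c_2>0$.*

The proof uses only the following consequence of these hypotheses.

**Condition F.** *For some $r,\beta>0$, $M\ge0$ and $q\in(0,1)$:*

1. *$\varphi$ is Fréchet differentiable in $B(x_0,r)$, and $\varphi'$ is Lipschitz there with constant $M$;*
2. *$\varphi'(x)$ is invertible throughout this ball, with $\|\varphi'(x)^{-1}\|\le\beta$;*
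3. *$\eta>0$, $\|\varphi'(x_0)Y_0-I\|\le q$, and*

$$R:=\frac{\beta\eta}{\sqrt{1-q^2}}<r,\qquad 2q\rho^2>M\beta^4(1+q)^2\eta. \tag{3.3}$$

**Theorem 3.2** *Under Condition F, problem (1.3) has a unique solution on $[0,\infty)$. There is a root $x^*$ of (1.1) such that, for all $t\ge0$,*

$$\|x(t)-x_0\|\le R,\qquad \|\varphi'(x(t))Y(t)-I\|\le q,\qquad \|x(t)-x^*\|\le Re^{-(1-q)t}.$$

**Remark 3.3** The denominator $1-q$ of (3.1) has become $\sqrt{1-q^2}$, and neither $\|Y_0\|$ nor $\|\varphi\|_r$ appears in (3.3).

## 4 Proofs

We use the Picard–Lindelöf theorem in the following form. If $f$ is a locally Lipschitz vector field on an open subset $\Omega$ of a Banach space, then $\dot u=f(u)$, $u(0)=u_0\in\Omega$, has a unique maximal solution $u:[0,T)\to\Omega$. Moreover:

**(C)** *If $T<\infty$ and $\dot u$ is bounded, then $u(t)$ converges as $t\to T$ to a point outside $\Omega$.*

Indeed, the limit exists by completeness, and a limit in $\Omega$ would allow the solution to be extended.

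### 4.1 Proof of Theorem 2.1

By the mean value inequality, $\varphi'$ is Lipschitz with constant $k$. On $\Omega=B(x_0,2\alpha_0)$ the map $g(x)=x-\varphi'(x_0)^{-1}\varphi(x)$ therefore satisfies

$$\|g'(x)\|\le k\beta_0\|x-x_0\|\le\theta,\qquad \|g(x)-g(x_0)\|\le\tfrac12k\beta_0\|x-x_0\|^2\le\theta\alpha_0.$$

The first bound shows that $g$ has at most one fixed point in $\Omega$, so $\varphi$ has at most one root there. It also shows that $\varphi'(x)=\varphi'(x_0)(I-g'(x))$ is invertible, so the field in (1.2) is locally Lipschitz on $\Omega$.

Along the maximal solution, $\frac{d}{dt}\varphi(x)=-\varphi(x)$, whence $\varphi(x(t))=e^{-t}\varphi(x_0)$. With $p=\varphi'(x_0)^{-1}\varphi(x_0)$ this gives

$$x-x_0=g(x)-g(x_0)-(1-e^{-t})p,\qquad \dot x=-e^{-t}(I-g'(x))^{-1}p.$$

Thus

$$\|x-x_0\|\le(1+\theta)\alpha_0<2\alpha_0,\qquad \|\dot x\|\le\frac{\alpha_0e^{-t}}{1-\theta}. \tag{4.1}$$

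By (C) the solution is global. By (4.1) it has a limit $x^*\in\Omega$ satisfying (2.1), and $\varphi(x^*)=0$ by continuity. □

### 4.2 Proofs of Theorems 3.2 and 3.1

**Proof of Theorem 3.2.** The field in (1.3) is locally Lipschitz on the open set

$$\Omega=\{(x,Y)\in B(x_0,r)\times L(H):\ \|\varphi'(x)Y-I\|<1\}.$$

Take the maximal solution in $\Omega$, defined on $[0,T)$, and put

$$A=\varphi'(x),\qquad \lambda=\varphi(x),\qquad \Lambda=AY-I,\qquad Q=\rho^2AA^*.$$

Multiplying both equations in (1.3) by $A$ on the left gives

$$\dot\lambda=A\dot x=-\lambda-\Lambda\lambda,\qquad A\dot Y=-Q\Lambda-\Lambda Q. \tag{4.2}$$

Since $\lambda$ solves a linear homogeneous equation and $\eta>0$, it never vanishes. Expanding $\|\dot\lambda+\lambda\|^2=\|\Lambda\lambda\|^2$, we obtain

$$\frac{d}{dt}\|\lambda\|^2=\|\Lambda\lambda\|^2-\|\lambda\|^2-\|\dot\lambda\|^2. \tag{4.3}$$

The right side is nonpositive in $\Omega$, so $\|\lambda\|\le\eta$ on $[0,T)$.

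*Step 1: the defect never exceeds $q$.* Suppose that $\|\Lambda(t_1)\|>q$, and let $t$ be the last time before $t_1$ at which $\|\Lambda(t)\|=q$. In this step, functions without an argument are evaluated at $t$. As $h\downarrow0$,

$$\|Y\|=\|A^{-1}(I+\Lambda)\|\le\beta(1+q),\qquad \|A(t+h)-A\|\le hM\|Y\|\eta+o(h).$$

By the second equation in (4.2),

$$\Lambda(t+h)=(\tfrac12I-hQ)\Lambda+\Lambda(\tfrac12I-hQ)+(A(t+h)-A)Y+o(h).$$

The self-adjoint operator $Q$ satisfies $Q\ge\rho^2\beta^{-2}I$. For small $h$, the operator $\tfrac12I-hQ$ is therefore positive, with norm at most $\tfrac12-h\rho^2\beta^{-2}$. The triangle inequality now gives

$$\|\Lambda(t+h)\|\le q-h\left[2q\rho^2\beta^{-2}-M\beta^2(1+q)^2\eta\right]+o(h).$$

The bracket is positive by (3.3). So $\|\Lambda(t+h)\|<q$ for small $h>0$, contrary to the choice of $t$.

*Step 2: decay and length.* Put $\kappa=\sqrt{1-q^2}$. By Step 1 and (4.3),

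$$-\frac{d}{dt}\|\lambda\|^2\ge\kappa^2\|\lambda\|^2+\|\dot\lambda\|^2.$$

The right side is at least $2(1-q)\|\lambda\|^2$, because $\|\dot\lambda\|\ge(1-q)\|\lambda\|$ by (4.2). It is also at least $2\kappa\|\lambda\|\,\|\dot\lambda\|$. Hence

$$\|\lambda(t)\|\le\eta e^{-(1-q)t},\qquad \|\dot x\|\le\beta\|\dot\lambda\|\le-\frac\beta\kappa\,\frac{d}{dt}\|\lambda\|.$$

Integration yields

$$\|x(s)-x(t)\|\le\frac\beta\kappa\|\lambda(t)\|\le Re^{-(1-q)t},\qquad 0\le t\le s<T. \tag{4.4}$$

In particular, $\|x(s)-x_0\|\le R$.

*Step 3: passage to the limit.* We have $\|A\|\le\|\varphi'(x_0)\|+Mr$, $\|Y\|\le\beta(1+q)$ and $\|\lambda\|\le\eta$, so $(\dot x,\dot Y)$ is bounded. If $T$ were finite, the limit at $T$ would satisfy $\|x-x_0\|\le R<r$ and $\|\varphi'(x)Y-I\|\le q<1$, contradicting (C). Thus $T=\infty$. By (4.4), $x(t)$ converges at the stated rate to a point $x^*\in B(x_0,r)$, and $\varphi(x^*)=\lim\lambda(t)=0$. □

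**Proof of Theorem 3.1.** It suffices to check Condition F with

$$M=\|\varphi''\|_r,\qquad \beta=\|\varphi'^{*-1}\|_r,\qquad q=\max\{\|\varphi'(x_0)Y_0-I\|,\epsilon\}.$$

Part 1 follows from the mean value inequality, and part 2 by taking adjoints. From (3.1) we get $\eta>0$, $q<1$ and

$$R\le\frac{\beta\eta}{1-q}<r.$$

Only the inequality for $\rho$ remains. In $B(x_0,r)$ solve

$$\dot z=\varphi'(z)^{-1}\varphi(x_0),\qquad z(0)=x_0.$$

This field is Lipschitz and has norm at most $\beta\eta$. By (C), the solution is defined and lies in the ball up to and including the time $1/(1-q)$. The chain rule gives $\varphi(z(t))=(1+t)\varphi(x_0)$, so

$$\|\varphi\|_r\ge\Big(1+\frac1{1-q}\Big)\eta\ge(2+q+q^2)\eta\ge(1+q)^2\eta.$$

Together with (3.2), this gives

$$2q\rho^2>2\epsilon\rho_0^2\ge M\beta^4\|\varphi\|_r\ge M\beta^4(1+q)^2\eta.$$

Condition F holds, and Theorem 3.2 gives both assertions. □
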